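# Analog Perceptrons: The Sharp Constant in the Approximate Order of Distinctness

Claude

*Autonomous unpublished manuscript*

The classification theorem of Uesaka (1971) recovers a permutation-invariant function of $n$ real variables, of order at most $m\le n-2$, from its values on patterns with repeated gray levels. Its coefficients are very large. We find the limit of the least total weight that such a formula can have, when $m^3/n^2$ tends to a positive constant and the patterns used must contain at least a fixed number of repetitions.

It follows that, for each fixed $0<\epsilon<1/2$, the $\epsilon$-approximate degree of element distinctness is $(c(\epsilon)+o(1))n^{2/3}$. Earlier results determine it up to a constant factor. The number $c(\epsilon)$ is given by an extremal problem for entire functions. We evaluate it in closed form for an infinite sequence of errors, and show that $0.974<c(1/3)<0.992$.

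## I. Introduction

Y. Uesaka (1971) called a sum of real-valued partial functions an analog Perceptron. It has order at most $m$ if each partial function can be chosen to depend on at most $m$ variables. By his classification theorem, a permutation-invariant Perceptron of order at most $m<n$ satisfies, for every $x_0$,

$$\psi(x_1,\dots,x_n)=\sum_{k=0}^m(-1)^{m-k}\binom{n-1-k}{m-k}\sum_{i_1<\dots<i_k}\psi(x_{i_1},\dots,x_{i_k},x_0,\dots,x_0).\tag{1}$$

Every pattern on the right has at most $m+1$ gray levels. Two questions arise:

(a) The weight of (1), meaning the sum of the absolute values of its coefficients, is at least $\binom nm$. How small can the weight become if any patterns with at most $n-g$ gray levels may be used?

(b) Formula (1) forbids a Perceptron of small order to recognize exactly that all gray levels are different. What order is needed to recognize this with error $\epsilon$?

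For $g=1$ the questions are dual to each other. The quantity in (b) is now called the approximate degree of element distinctness. Aaronson and Shi (2004) proved a lower bound of order $n^{2/3}$, which Ambainis (2005) and Kutin (2005) extended to small alphabets. An upper bound of the same order follows from the quantum algorithm of Ambainis (2007), through Beals et al. (2001). Sherstov (2018) and Sherstov and Thaler (2019) obtained the dependence on the error, $\Theta(n^{2/3}\log^{1/3}(1/\epsilon))$. These bounds leave a constant factor open. To our knowledge, even the existence of a leading constant has not been established.

We answer both questions asymptotically. Let $W(n,m,g)$ be the least weight in (a). We prove that, for fixed $g\ge1$,

$$W(n,m,g)\longrightarrow\Omega_g\big(\tfrac43\sqrt s\big)\qquad\text{if } m^3/n^2\to s\in(0,\infty).$$

Here $\Omega_g(\sigma)$ is the largest value at $0$ of a real entire function that grows at most like $e^{(\sigma+o(1))\sqrt{|z|}}$ and is bounded by $1$ at $g,g+1,\dots$. It equals $\cosh(\sigma\sqrt g)$ whenever $(\pi/\sigma)^2$ is an integer.

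Section II defines the two extremal quantities. Section III proves the bandwidth theorem, which gives the upper bound for $W$. Section IV proves the realization theorem, which supplies Perceptrons showing that no smaller weight is possible, and applies both theorems to (b). These Perceptrons are linear combinations of the probabilities that $j$ randomly chosen picture elements have different gray levels.

## II. Weight of Reconstruction

A pattern is a point $X=(x_1,\dots,x_n)$ of $\mathbb R^n$, and $G$ is the group of all permutations of the variables. No regularity is required of partial functions. We put

$$\operatorname{rep}(X)=n-|\{x_1,\dots,x_n\}|.$$

The function $\operatorname{distinct}(X)$ is $1$ if $\operatorname{rep}(X)=0$ and is $0$ otherwise. By $X_l$ we mean a pattern in which $l$ gray levels occur twice and the others once. We write $\operatorname{sinc}u=(\sin u)/u$.

DEFINITION 1. Let $g\ge1$ and $1\le m\le n-g-1$. Then $W(n,m,g)$ is the supremum of $|\psi(X)|$ over all patterns $X$ and all $G$-invariant $\psi$ of order at most $m$ such that

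$$|\psi(Y)|\le1\quad\text{whenever }\operatorname{rep}(Y)\ge g.\tag{2}$$

This number is finite by (1), and it is at least $1$.

DEFINITION 2. $\mathscr E(m)$ is the space of $G$-invariant sums of partial functions, each of which depends only on which equalities hold among some set of at most $m$ variables.

LEMMA 1. *Write $W=W(n,m,g)$.*

(i) *$W$ is the supremum of $\psi(X_0)$ over those $\psi$ in $\mathscr E(m)$ that satisfy* (2).

(ii) *$W$ is the least number with the following property. For every $X$ there is a finite formula $\psi(X)=\sum c_i\psi(Y_i)$, valid for all $G$-invariant $\psi$ of order at most $m$, with $\operatorname{rep}(Y_i)\ge g$ and $\sum|c_i|\le W$.*

(iii) *The uniform distance from* distinct *to the functions of order at most $m$ is $1/(1+W(n,m,1))$.*

*Proof.* Fix $X$ and a $G$-invariant $\psi$ of order at most $m$. Given $Y$, choose a uniformly random injection $\iota$ from its set of gray levels into $\{1,\dots,n\}$, and put

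$$\psi_X(Y)=\mathbb E\,\psi(x_{\iota(y_1)},\dots,x_{\iota(y_n)}).$$

The average of each partial function depends only on the equalities among its variables, so $\psi_X\in\mathscr E(m)$. Also $\psi_X(X_0)=\psi(X)$, and $\psi_X$ inherits (2). This proves (i).

A member of $\mathscr E(m)$ is a function of the finitely many equality types of patterns. By (i) and the Hahn–Banach theorem, evaluation at $X_0$ is a combination, of weight $W$, of evaluations at types with $\operatorname{rep}\ge g$. Applying this combination to $\psi_X$ gives the formula in (ii). Conversely, the weight of any such formula bounds $|\psi(X)|$ under (2).

If $\psi$ approximates distinct within $\epsilon>0$, so does its average over $G$. Dividing by $\epsilon$ gives $(1-\epsilon)/\epsilon\le W(n,m,1)$. Conversely, let $\psi\in\mathscr E(m)$ satisfy (2) with $g=1$, and let $\psi(X_0)=A>0$. Then $\psi/(1+A)$ has error $1/(1+A)$. Q.E.D.

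On a finite alphabet, the functions of order at most $m$ are the polynomials of degree at most $m$ in the indicators $[x_i=c]$. The averaging above uses only $n$ gray levels. Hence the distance in (iii) is the same for every alphabet with at least $n$ letters, as in Ambainis (2005). Question (b) therefore concerns the usual approximate degree.

DEFINITION 3. For $\sigma>0$, $\mathscr B(\sigma)$ is the space of entire functions $F$ that are real on the real axis, are bounded on $[0,\infty)$, and satisfy

$$\log|F(z)|\le(\sigma+o(1))\sqrt{|z|}\qquad(|z|\to\infty).\tag{3}$$

We call $F$ admissible if $|F(j)|\le1$ for all integers $j\ge g$. The supremum of $F(0)$ over admissible $F$ in $\mathscr B(\sigma)$ is denoted by $\Omega_g(\sigma)$.

Condition (3) says that $f(u)=F(u^2)$ has exponential type at most $\sigma$. Let $\|F\|=\sup_{x\ge0}|F(x)|$. We use three classical facts; see Boas (1954).

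(F1) If $F\in\mathscr B(\sigma)$, then $|f(u)|\le\|F\|e^{\sigma|\operatorname{Im}u|}$, and $|f'|\le\sigma\|F\|$ on the real axis.

(F2) If moreover $f(u)=O(u^{-2})$ on the real axis, then $f(u)=\int_0^\sigma\chi(\omega)\cos\omega u\,d\omega$ with $\chi$ continuous (Paley–Wiener).

(F3) Let $(\lambda_k)_{k\in\mathbb Z}$ be a uniformly separated real sequence with $\lambda_k-kh$ bounded. An entire function of exponential type less than $\pi/h$ that is bounded on this sequence is bounded on the real axis (Duffin and Schaeffer, 1945).

The gaps between the numbers $\sqrt j$ tend to zero, so all but finitely many $\lambda_k$ can be chosen among the $\pm\sqrt j$. Thus, in Definition 3, boundedness on the nonnegative integers suffices.

LEMMA 2. *$\Omega_g$ is a continuous, strictly increasing mapping of $(0,\infty)$ onto $(1,\infty)$. Moreover $\Omega_g(\sigma)\ge\cosh(\sigma\sqrt g)$, with equality if $\sigma=\pi/\sqrt r$ for a positive integer $r$.*

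*Proof.* For admissible $F$, compare $u$ with $\lceil u^2\rceil^{1/2}$. By (F1),

$$|F(u^2)|\le1+\sigma\|F\|/(2u)\qquad(u\ge\sqrt g).\tag{4}$$

So if $\|F\|>2$, the norm is attained in $[0,\max(g,\sigma^2)]$. Suppose that admissible functions in $\mathscr B(\sigma)$ had unbounded norms. By (F1), a sequence of the functions $F/\|F\|$ would converge to a nonzero member of $\mathscr B(\sigma)$ vanishing at every integer $j\ge g$. Jensen's formula and (3) exclude this. The norms are therefore bounded, and $\Omega_g$ is finite. The same bound and (F1) allow passage to a locally uniform limit as $\sigma_i\downarrow\sigma$, which gives continuity from the right.

For $\theta<1$, the function $F(\theta^2z)$ belongs to $\mathscr B(\theta\sigma)$. By (4) for large $j$, and by continuity for the remaining $j$, we have $\limsup_{\theta\uparrow1}\sup_{j\ge g}|F(\theta^2j)|\le1$. This gives continuity from the left.

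The function $\cos(\eta\sqrt{z-g})$ is admissible in $\mathscr B(\eta)$. This proves the lower bound. Multiplication by it gives $\Omega_g(\sigma+\eta)\ge\Omega_g(\sigma)\cosh(\eta\sqrt g)$, so $\Omega_g$ is strictly increasing.

Let $\sigma=\pi/\sqrt r$ and $f_1(w)=F(g+w^2)$. Integrate $f_1(w)/((w^2+g)\sin\sigma w)$ over the circles $|w|=(k+\frac12)\pi/\sigma$. The integrals tend to zero by (F1). With $y=\sigma\sqrt g$, the residues give

$$F(0)=\sinh y\sum_{k\in\mathbb Z}\frac{(-1)^k\,y\,F(g+rk^2)}{y^2+\pi^2k^2}.$$

Hence $|F(0)|\le\sinh y\coth y=\cosh y$. Letting $r\to\infty$ shows that $\Omega_g(0+)=1$. Q.E.D.

From now on, $n\to\infty$ and $m=m(n)$ satisfies

$$m^3/n^2\to s\in(0,\infty),\qquad\sigma=\tfrac43\sqrt s.\tag{5}$$

## III. Bandwidth Theorem

We first show that bounded members of $\mathscr E(m)$ have their limits in $\mathscr B(\sigma)$. As in Zhandry (2012), we average over random patterns with $k$ available gray levels and obtain a polynomial in $1/k$. Polynomials bounded at such points are estimated up to constants by Chen, Garza-Vargas and van Handel (2024). We need their precise rate of growth.

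For this we use a theorem of Carlitz (1958), with his parameter equal to $1$ and the polynomials rescaled. Define $V_{-1}=0$, $V_0=1$ and

$$V_{N+1}(u)=\sqrt{N+1}\,uV_N(u)-\gamma_NV_{N-1}(u),\qquad\gamma_N=\sqrt{N/(N+1)}.\tag{6}$$

The $V_N$ are orthogonal, with squared norms $1/(N+1)$, for the probability measure that puts mass $k^{k-1}e^{-k}/(2\,k!)$ at each of the points $\pm k^{-1/2}$, $k\ge1$.

LEMMA 3. *Let $p_m$ be real polynomials of degree less than $m$, with $|p_m(1/k)|\le1$ for all integers $k\ge1$. Put $\sigma_0=\sqrt8/3$. Then, as $m\to\infty$, uniformly on bounded sets of complex $v$,*

$$|p_m(v^2/m^3)|\le(1+o(1))\,e^{\sigma_0|\operatorname{Im}v|}.$$

*Proof.* Let $|u|\le1/m$ and $N+2\le2m$. Write $z=\sqrt{N+1}\,u$, $z'=\sqrt{N+2}\,u$, $\gamma=\gamma_{N+1}$ and $\mathbf v_N=(V_N,\gamma_NV_{N-1})^t$. Two steps of (6) give

$$\begin{pmatrix}V_{N+2}\\V_{N+1}\end{pmatrix}=\left\{\begin{pmatrix}-1&-z\\z&-1\end{pmatrix}\begin{pmatrix}\gamma&0\\0&1\end{pmatrix}+\begin{pmatrix}zz'&z-z'\\(1-\gamma)z&0\end{pmatrix}\right\}\mathbf v_N.$$

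The first matrix is normal with eigenvalues $-1\pm iz$, so its norm is at most $\exp(|\operatorname{Im}z|+|z|^2/2)$. The entries of the last matrix are $O(1/m)$. Hence

$$|\mathbf v_{N+2}|\le\exp\big(\sqrt{N+1}\,|\operatorname{Im}u|+O(1/m)\big)\,|\mathbf v_N|.$$

Since $\sum_{i=0}^{m-2}\sqrt{2i+1}\le\sigma_0m^{3/2}$, there is an absolute constant $C$ such that $|V_{2l}(u)|\le C\exp(\sigma_0m^{3/2}|\operatorname{Im}u|)$ for all $l<m$.

Expand $p_m(u^2)=\sum_{l<m}c_lV_{2l}(u)$. Orthogonality gives $\sum c_l^2/(2l+1)\le1$, so $\sum|c_l|\le m$ by the Cauchy–Schwarz inequality. Therefore $f_m(v)=p_m(v^2/m^3)$ satisfies

$$|f_m(v)|\le Cm\,e^{\sigma_0|\operatorname{Im}v|}\qquad(|v|\le\sqrt m).\tag{7}$$

It remains to remove the factor $Cm$. Let $T=\sqrt m-1$. Cauchy's estimate gives $f_m'=O(m)$ on $[-T,T]$. Each $v$ in $(0,T]$ lies within $m^{-3/2}$ of the point $m^{3/2}k^{-1/2}\le v$, where $k=\lceil m^3/v^2\rceil$, and there $|f_m|\le1$. Thus $|f_m|\le1+O(m^{-1/2})$ on $[-T,T]$.

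Apply the two-constants theorem to $f_m(v)e^{i\sigma_0v}$ in the upper half-disc of radius $T$. For bounded $v$, the semicircle has harmonic measure $O(m^{-1/2})$. By (7), the function is at most $(1+o(1))(Cm)^{O(m^{-1/2})}=1+o(1)$ in modulus. The lower half-plane follows by symmetry. Q.E.D.

LEMMA 4. *Let $\tau>0$. Suppose that $|d_i|/i!=O(\tau_1^{2i}/(2i)!)$ for every $\tau_1>\tau$. Then $\sum_id_i\binom zi$ is entire and satisfies* (3) *with $\tau$ in place of $\sigma$.*

*Proof.* For $\delta>0$,

$$i!\,\Big|\binom zi\Big|\le(|z|+i)^i\le((1+\delta)|z|)^i+((1+1/\delta)i)^i.$$

The first terms contribute $O(\cosh(\tau_1\sqrt{(1+\delta)|z|}))$ to the series. The second terms contribute a convergent series independent of $z$. Q.E.D.

THEOREM 1. *Assume* (5). *For infinitely many $n$, let $\psi_n$ be in $\mathscr E(m)$ with $|\psi_n|\le1$ everywhere. Then there are a subsequence and an $F$ in $\mathscr B(\sigma)$ such that $\psi_n(X_l)\to F(l)$ for every $l\ge0$.*

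*Proof.* Draw the $n$ variables independently and uniformly from $k$ gray levels. A specified equality type with $b$ classes, on $r\le m$ specified variables, has probability $k(k-1)\cdots(k-b+1)/k^r$. So the mean of $\psi_n$ is $p_n(1/k)$, where $p_n$ is a polynomial of degree less than $m$, and $|p_n(1/k)|\le1$.

By Lemma 3 and Montel's theorem, we may pass to a subsequence along which $p_n(2\lambda/n^2)$ converges, locally uniformly in $\lambda$, to an entire function $H(\lambda)$. Since $\sigma_0\sqrt{2s}=\sigma$,

$$|H(\lambda)|\le e^{\sigma\sqrt{|\lambda|}}.\tag{8}$$

We may also assume that $\psi_n(X_l)$ converges to a number $y_l$ for every $l$.

Choose $k=k(n)$ with $n^2/(2k)\to\lambda>0$. The probability that three variables coincide is $O(n^3/k^2)=o(1)$. The number of equal pairs converges in law to a Poisson variable of mean $\lambda$, as in the birthday problem. Hence

$$H(\lambda)=e^{-\lambda}\sum_ly_l\lambda^l/l!.$$

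Write $H(\lambda)=\sum d_i\lambda^i/i!$. Comparison of coefficients gives $y_l=\sum_id_i\binom li$. By (8) and Cauchy's estimate, $|d_i|/i!\le(e\sigma/2i)^{2i}$ for $i\ge1$. By Stirling's formula, Lemma 4 applies with $\tau=\sigma$ to $F(z)=\sum d_i\binom zi$. Since $F(l)=y_l$ is bounded, (F3) shows that $F\in\mathscr B(\sigma)$. Q.E.D.

## IV. Realization Theorem

We now construct Perceptrons that reach this bound. Let $\rho_j(X)$ be the probability that a uniformly chosen set of $j$ variables carries $j$ different gray levels. Then $\rho_j\in\mathscr E(j)$. If $t=(t_1,\dots,t_q)$ lists the multiplicities of the levels and $e_j$ is the elementary symmetric polynomial, then $\rho_j(X)=e_j(t)/\binom nj$.

The first lemma is classical. It is the argument used by Bollobás (1976) for linear combinations of clique counts.

LEMMA 5. *A real linear combination of the $e_j$ attains its maximum and its minimum on $\{t\in\mathbb R^q;\ t_i\ge0,\ \sum t_i=n\}$ at points whose nonzero coordinates are equal. On the integer points of this set, it attains them at points whose nonzero coordinates differ by at most $1$.*

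*Proof.* Choose a maximizer with as few nonzero coordinates as possible. If two of these, $t_1$ and $t_2$, vary with their sum fixed, the function has the form $A+Bt_1t_2$. If $B\le0$, merging them gives a maximizer with fewer nonzero coordinates. So $B>0$, and they are as nearly equal as is allowed. For the minimum, change the sign. Q.E.D.

For $1\le j\le n$, put

$$\beta_j(x)=\prod_{i=1}^{j-1}\frac{1-ix}{1-i/n}.$$

A polynomial $p$ of degree less than $m$ has a unique expansion $p=\sum_{j=1}^mc_j\beta_j$. We associate with it the Perceptron $\psi_p=\sum_{j=1}^mc_j\rho_j$ in $\mathscr E(m)$.

LEMMA 6. (i) *For every pattern $X$ there is a random integer $S$, with $\operatorname{rep}(X)\le S<n$, such that for every $p$ of degree less than $m$,*

$$\psi_p(X)=\mathbb E\,p\big(1/(n-S)\big).\tag{9}$$

(ii) *These variables can be chosen so that, for $X=X_l$ with $l$ fixed, the law of $S$ converges to a probability distribution $\pi_l$ on $\{l,l+1,\dots\}$. It is determined by*

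$$\sum_r\pi_l(r)\big((1-u)e^u\big)^r=(1-u^2)^l\qquad(0<u<1).\tag{10}$$

*Proof.* At the point with $k$ nonzero coordinates equal to $n/k$, the value of $e_j/\binom nj$ is $\beta_j(1/k)$. By Lemma 5 and the separation theorem, the vector $(\rho_j(X))_{j\le n}$ lies in the convex hull of the vectors $(\beta_j(1/k))_{j\le n}$ with $1\le k\le n-\operatorname{rep}(X)$. So there is an $S$ in the stated range with

$$\rho_j(X)=\mathbb E\,\beta_j\big(1/(n-S)\big)\qquad(1\le j\le n).\tag{11}$$

This proves (i).

Take $j=\lceil un\rceil$ in (11). A random $j$-set contains none of the $l$ equal pairs with probability tending to $(1-u^2)^l$. For fixed $r$,

$$\beta_j\Big(\frac1{n-r}\Big)=\frac{\binom{n-r}j}{\binom nj}\Big(\frac n{n-r}\Big)^j\longrightarrow\zeta^r,\qquad\zeta=(1-u)e^u.$$

The left side is nonnegative and nonincreasing in $r$, and $\zeta^r\to0$. The convergence is therefore uniform in $r$, and $\mathbb E\,\zeta^S\to(1-u^2)^l$. As $u$ runs through $(0,1)$, so does $\zeta$, and the limit tends to $1$ as $\zeta\uparrow1$. The continuity theorem for generating functions gives (ii). Q.E.D.

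DEFINITION 4. Under (5), $\mathscr H$ is the linear space of real sequences $h(0),h(1),\dots$ tending to zero for which there are real polynomials $p_n$, of degree less than $m$, with

$$\max_{0\le r<n}\big|p_n(1/(n-r))-h(r)\big|\to0.\tag{12}$$

The next lemma multiplies a polynomial of Faber type by a damping factor. The latter combines prescribed zeros with a Chebyshev-type polynomial, a device used by Kahn, Linial and Samorodnitsky (1996).

LEMMA 7. *Let $0<\omega<\sigma/\sqrt2$. For all sufficiently small $\eta>0$, the sequence $\cos(\omega\sqrt r)\operatorname{sinc}^2(\eta\sqrt r)$ belongs to $\mathscr H$.*

*Proof.* Define $\alpha\in(0,1)$ by $\omega=\alpha^{3/2}\sigma/\sqrt2$. Put $d=\lfloor\alpha m/2\rfloor$, $a=1/n$ and $b=1/d$, so that $b-a\sim1/d$. Outside the slit $[a,b]$, let

$$w(x)=\Big(\frac{x-b}{x-a}\Big)^{1/2},\quad\operatorname{Re}w>0,\qquad J(x)=\frac{w+1}{w-1}.$$

Then $x=\frac12(a+b)-\frac14(b-a)(J+1/J)$, so the level curves of $|J|$ are the ellipses with foci $a$ and $b$. For $1\le k<d$, let $w_k=w(1/k)\in(0,1)$. Define

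$$\Phi(x)=J(x)^{2d}\prod_{k=1}^{d-1}\frac{w-w_k}{w+w_k}.$$

This function is analytic outside the slit, vanishes at $1/k$ for $k<d$, and has a pole of order $2d$ at infinity. It satisfies $|\Phi|\le|J|^{2d}$, and its boundary values on the slit have modulus $1$. Let $P$ be its polynomial part at infinity, a real polynomial of degree $2d$.

First we bound $P$. Cauchy's formula gives

$$|\Phi(x)-P(x)|\le\frac1\pi\int_a^b\frac{dt}{|t-x|}.$$

The distance from the ellipse $|J|=1+1/d$ to the slit is of order $(b-a)/d^2$. Thus $\Phi-P=O(\log m)$ on and outside this ellipse. On and inside it, $|\Phi|\le e^2$, so $P=O(\log m)$ there by the maximum principle. Consequently,

$$\Phi-P=O(\log m)\ \text{ outside the slit},\qquad P(1/k)=O(\log m)\ \text{ for }1\le k\le n.\tag{13}$$

Next we describe $P$ near $a$. Replacing $w$ by $-w$ changes $\Phi$ into $1/\Phi$. Hence $\Phi+1/\Phi$ is a rational function of $x$, and its only finite poles are the points $1/k$ with $k<d$. The function $Q=\Phi+1/\Phi-P$ is therefore analytic in the disc $|x-a|<(b-a)/2$.

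In this disc $|w|>1$. For such $w$, the ratio $|w+c|/|w-c|$ is at least $1$ and is nondecreasing for $0\le c\le1$. It follows that $|\Phi|\ge1$ there, and (13) gives $Q=O(\log m)$. By the Schwarz lemma, $Q(x)-Q(a)=O(|x-a|\,m\log m)$.

Put $P_1=(P+Q(a))/2$. At $x=1/(n-r)$ we have $x-a=r/(n(n-r))$. So, uniformly for $0\le r\le\sqrt n$,

$$P_1(x)=\cos\theta+o(1),\qquad\theta=4d\arctan v-2\sum_{k<d}\arctan(w_kv),\qquad v=\Big(\frac{x-a}{b-x}\Big)^{1/2}.\tag{14}$$

Since $w_k^2=(1-k/d)/(1-k/n)$, we have $\sum w_k\sim2d/3$. For fixed $r\ge1$, $v\sim\sqrt{rd}/n$, and hence

$$\theta\sim\frac83\,\frac{d^{3/2}}n\sqrt r\longrightarrow\omega\sqrt r.$$

For $r=0$ we have $\theta=0$.

Finally we damp $P_1$. Fix $0<\kappa<(1-\alpha)/2$, put $M=\lfloor\kappa m\rfloor$, and let

$$P_2(x)=\beta_M(x)\Big(\frac{\sin M\varphi}{M\sin\varphi}\Big)^2,\qquad\sin^2\varphi=\frac{x-a}{1/M-a}.$$

This is a polynomial of degree $2M-2$. It vanishes at $1/k$ for $k<M$, and $0\le\beta_M\le1$ on $[a,1/M]$. Hence

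$$0\le P_2\big(1/(n-r)\big)\le n^2/(M^3r)=O(1/r)\qquad(1\le r<n).$$

For fixed $r$, this value tends to $\operatorname{sinc}^2(\eta\sqrt r)$, where $\eta=\sqrt{\kappa^3s}$.

The product $p_n=P_1P_2$ has degree less than $m$ and has the required limit for each $r$. It is $O(1/r)$ for $1\le r\le\sqrt n$ by (14), and it is $O(n^{-1/2}\log m)$ for larger $r$ by (13). The convergence is therefore uniform. Q.E.D.

Lemma 7 reaches only the frequency $\sigma/\sqrt2$, whereas Theorem 1 allows $\sigma$. The missing factor comes from (10), since $\pi_l$ has mean $2l$. We recover it by duality.

LEMMA 8. *Let $(\mu_j)_{j\ge0}$ be absolutely summable, put $\hat\mu(\omega)=\sum\mu_j\cos(\omega\sqrt j)$, and let $\tau>0$. The following conditions are equivalent:*

(i) *$\hat\mu=0$ on $[0,\tau]$;*

(ii) $\limsup_{t\downarrow0}\ t\log\big|\sum\mu_je^{-tj}\big|\le-\tau^2/4$.

*They imply that $\sum\mu_jF(j)=0$ for every $F$ in $\mathscr B(\tau')$ with $\tau'<\tau$.*

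*Proof.* The Fourier transform of the Gaussian gives

$$\sum\mu_je^{-tj}=(\pi t)^{-1/2}\int_0^\infty\hat\mu(\omega)e^{-\omega^2/4t}\,d\omega.\tag{15}$$

Since $\hat\mu$ is bounded, (i) implies (ii).

Assume (ii), fix $0<\tau'<\tau$, and put

$$I(z)=\int_0^{\tau'}\hat\mu(\omega)e^{z(\tau'^2-\omega^2)}\,d\omega.$$

This entire function has exponential type and is bounded for $\operatorname{Re}z\le0$. It is also bounded as $z\to+\infty$. Indeed, the same integral over $(0,\infty)$ tends to zero by (15) and (ii), and the part over $(\tau',\infty)$ stays bounded.

The Phragmén–Lindelöf theorem in the two right quadrants shows that $I$ is bounded, and hence constant. Letting $z\to-\infty$ gives $I=0$. Differentiating at $0$ shows that $\hat\mu$ is orthogonal on $[0,\tau']$ to all polynomials in $\omega^2$. This proves (i).

For the last assertion, let $\tau'+2\eta<\tau$. By (F2) and (i), $\sum\mu_jF(j)\operatorname{sinc}^2(\eta\sqrt j)=0$. Now let $\eta\to0$. Q.E.D.

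THEOREM 2. *Assume* (5), *and fix $g\ge1$ and $\delta>0$. Let $F$ be admissible in $\mathscr B(\sigma')$, where $\sigma'<\sigma$. For all large $n$ there is a linear combination $\psi$ of $\rho_1,\dots,\rho_m$ such that*

$$\psi(X_0)\ge F(0)-\delta,\qquad|\psi(Y)|\le1+\delta\quad\text{whenever }\operatorname{rep}(Y)\ge g.$$

*Proof.* Multiplying $F$ by $\operatorname{sinc}^2(\eta\sqrt z)$ and increasing $\sigma'$ slightly, we may assume that $F(j)\to0$.

For $h$ in $\mathscr H$, define $(\Pi h)(l)=\sum_r\pi_l(r)h(r)$. This sequence tends to zero, because $\pi_l$ is supported on $r\ge l$. We claim that $(F(l))_{l\ge0}$ lies in the uniform closure of $\Pi\mathscr H$.

Let $\mu$ be an absolutely summable sequence that annihilates $\Pi\mathscr H$. Then $\nu_r=\sum_l\mu_l\pi_l(r)$ is absolutely summable and annihilates $\mathscr H$. Lemma 7, with $\eta\to0$, shows that $\hat\nu=0$ on $[0,\sigma/\sqrt2]$. By (10),

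$$\sum_l\mu_le^{-t'l}=\sum_r\nu_re^{-tr},\qquad\text{where }e^{-t'}=1-u^2,\quad e^{-t}=(1-u)e^u.$$

As $u\to0$, we have $t'/t\to2$. Lemma 8, applied to $\nu$, therefore gives

$$\limsup_{t'\downarrow0}\ t'\log\Big|\sum\mu_le^{-t'l}\Big|\le-2\cdot\frac{\sigma^2}8=-\frac{\sigma^2}4.$$

Applied to $\mu$, the same lemma gives $\sum\mu_lF(l)=0$. The Hahn–Banach theorem proves the claim.

Choose $h$ in $\mathscr H$ with $\sup_l|(\Pi h)(l)-F(l)|<\delta/2$. Take $p_n$ as in (12), and put $\psi=\psi_{p_n}$. By Lemma 6, $\psi(X_l)\to(\Pi h)(l)$ for each fixed $l$. The case $l=0$ gives the first assertion.

For the second, Lemma 5 with $q=n-g$ allows us to consider only patterns $Y$ whose multiplicities differ by at most $1$. Put $l=\operatorname{rep}(Y)\ge g$, and fix $L$ such that $|h(r)|\le1$ for $r\ge L$.

*Case* (i): $l\ge L$. Then $S\ge L$ in (9), so $|\psi(Y)|\le1+o(1)$, uniformly in $Y$.

*Case* (ii): $g\le l<L$. For $n>2L$, the pattern $Y$ has the type $X_l$. There are only finitely many such $l$, and each limit $(\Pi h)(l)$ has modulus at most $1+\delta/2$. Q.E.D.

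The two theorems together answer question (a).

THEOREM 3. *If $g\ge1$ is fixed and $m^3/n^2\to s\in(0,\infty)$, then*

$$\lim W(n,m,g)=\Omega_g\big(\tfrac43\sqrt s\big).$$

*Proof.* Theorem 2 gives $\liminf W\ge\Omega_g(\sigma')$ for every $\sigma'<\sigma$. By Lemma 2, $\liminf W\ge\Omega_g(\sigma)$.

Pass to a subsequence along which $W$ tends to its upper limit $W^*\le\infty$. By Lemma 1, choose $\psi_n$ in $\mathscr E(m)$ satisfying (2), with $\psi_n(X_0)\ge(1-1/n)W$. Definition 1 gives $|\psi_n|\le W$ everywhere. Theorem 1, applied to $\psi_n/W$, yields an $F$ in $\mathscr B(\sigma)$ with $F(0)=1$ and $|F(j)|\le1/W^*$ for $j\ge g$. For each finite $A$ with $0<A\le W^*$, the function $AF$ is admissible. Hence $W^*\le\Omega_g(\sigma)$. Q.E.D.

We turn to question (b). Let $o_\epsilon(\operatorname{distinct})$ be the least order of a function that differs from distinct by at most $\epsilon$ on every pattern.

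PROPOSITION 1. *Fix $0<\epsilon<1/2$, and let $\sigma_\epsilon$ be the unique solution of $\Omega_1(\sigma_\epsilon)=(1-\epsilon)/\epsilon$. Then*

$$o_\epsilon(\operatorname{distinct})=(c(\epsilon)+o(1))\,n^{2/3},\qquad c(\epsilon)=(3\sigma_\epsilon/4)^{2/3}.$$

*Proof.* Let $m=\lfloor cn^{2/3}\rfloor$. By Lemma 1 and Theorem 3, the best error at order $m$ tends to $1/(1+\Omega_1(\frac43c^{3/2}))$. By Lemma 2, this is less than $\epsilon$ if $c>c(\epsilon)$ and greater than $\epsilon$ if $0<c<c(\epsilon)$. Q.E.D.

PROPOSITION 2. (i) *If $\epsilon=1/(1+\cosh(\pi/\sqrt r))$ for a positive integer $r$, then*

$$c(\epsilon)=\Big(\frac{9\pi^2}{16r}\Big)^{1/3}.$$

(ii) $0.974<c(1/3)<0.992$.

(iii) *$c(\epsilon)^3\sim\frac92\ln(1/\epsilon)$ as $\epsilon\to0$.*

*Proof.* Part (i) is the case of equality in Lemma 2. Since $\cosh(\pi/\sqrt6)<2$, that lemma also gives $\pi/\sqrt6<\sigma_{1/3}\le\operatorname{arccosh}2$, which proves (ii).

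For (iii), it suffices to show that, for every $\tau>0$,

$$e^{\tau^2/8}\le\Omega_1(\tau)\le(6+\tau^2)\,e^{\tau^2/8}.\tag{16}$$

Put $y=\tau^2/4$ and $L(z)=\sum_i\binom zi(-y)^i/i!$. For an integer $j\ge0$, $L(j)$ is the $j$-th Laguerre polynomial evaluated at $y$. Thus $|L(j)|\le e^{y/2}$ (Szegő, 1975, Section 7.21), whereas $L(-1)=e^y$. By Lemma 4 and (F3), $e^{-y/2}L(z-1)$ is admissible in $\mathscr B(\tau)$. This gives the lower bound.

Now take $y>\tau^2/4$, and define $\mu$ by

$$\sum\mu_jz^j=(1-z)^2\exp\big(-yz/(1-z)\big).$$

Here $\mu_0=1$. In the unit disc, the derivative of this function is bounded by $(4+y)e^{y/2}$. Parseval's identity and the Cauchy–Schwarz inequality give

$$\sum_{j\ge1}|\mu_j|\le\frac\pi{\sqrt6}(4+y)e^{y/2}.$$

The sequence $\mu$ satisfies (ii) of Lemma 8 with $2\sqrt y>\tau$ in place of $\tau$. Hence $F(0)=-\sum_{j\ge1}\mu_jF(j)$ for every $F$ in $\mathscr B(\tau)$. Letting $y\downarrow\tau^2/4$ proves (16). Q.E.D.

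## V. Concluding Remarks

When $m^3/n^2\to s\in(0,\infty)$, the weight of (1) grows faster than any power of $n$. If only a fixed number $g$ of repetitions is required, the weight can be reduced to $\Omega_g(\frac43\sqrt s)+o(1)$, and Theorem 2 shows that it can be reduced no further. The $m$ functions $\rho_1,\dots,\rho_m$ are asymptotically as effective for this problem as all analog Perceptrons of order $m$.

The proofs use compactness and duality, and give no rate of convergence. They do not cover a number $g$ that grows with $n$, or an error that decreases with $n$. In Proposition 2(iii), the limit in $n$ is taken first. We have no closed form for $\Omega_g$ apart from the values in Lemma 2.

By Beals et al. (2001), Proposition 1 implies that a quantum algorithm for element distinctness with fixed error $\epsilon$ needs at least $(c(\epsilon)/2-o(1))n^{2/3}$ queries. We do not know whether this constant can be attained.
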